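\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\rank}{rank}
\newcommand{\RR}{\mathbf{R}}

\title{Active influence through a limited set of contacts\\ in a dynamical model of structural balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the model $\dot X=X^2$ of structural balance for $n$ agents with symmetric friendliness levels. Summers and Shames showed that one agent can produce any balanced state by a single perturbation, of unrestricted size, of its self-confidence and all of its $n-1$ relationships. Here the agent may act repeatedly, but the only relationships it can change are those with a prescribed set of $d$ contacts. We show that two perturbations and any $\lfloor n/2\rfloor$ contacts produce every balanced state from almost every initial state. The least $d$ that gives this guarantee is exactly $n-1$ for one perturbation, $\lfloor n/2\rfloor$ for two, and $\lfloor (n-1)/2\rfloor$ for three or more. If only most balanced states are required, there is a sharp threshold at $d\sim n/2$ for one perturbation and at $d\sim n/3$ for two or more. With $\lfloor n/2\rfloor$ contacts and $8n$ perturbations, the agent can produce any signed complete graph, balanced or not, from almost every initial state. A linear number of perturbations is necessary for this.
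\end{abstract}

\section{Introduction}

A basic question about a networked dynamical system is how much of its global behavior can be dictated from one place. In a social network with both friendly and hostile relationships, the behavior of interest is the formation of factions, and the question is how far a single member can decide who ends up on which side.

The standard account of factions is the theory of \emph{structural balance}, due to Heider \cite{heider} and Cartwright and Harary \cite{ch}. A signed complete graph is balanced when the signs on every triangle have positive product. Equivalently, the agents form at most two internally friendly and mutually hostile factions. Davis \cite{davis} extended the theory to more than two factions.

Ku{\l}akowski et al.\ \cite{kgg} proposed differential equations for the approach to balance. Marvel et al.\ \cite{marvel} solved the model $\dot X=X^2$ for a symmetric matrix $X$ of friendliness levels and showed that the factions are given by the dominant eigenvector of the initial state. Directed networks are treated in \cite{traag}, and \cite{review} is a recent survey.

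Active influence in this model was introduced by Summers and Shames \cite{ss}. Their main theorem says that any agent can impose any balanced state by perturbing its own row and column of $X$ once. Shames, Summers and Cantoni \cite{ssc} then used a group of influencers to obtain general faction structures, and Wongkaew et al.\ \cite{wckb} studied the control of a related Heider model by a leader. The theorem of \cite{ss} requires the agent to be able to change its relationship with every other member of the network. We know of no earlier work that determines how much of this access is needed.

In this paper we determine it. The agent has a prescribed set of $d$ contacts and may act several times, starting at time zero. Our main result shows that a second perturbation removes all sign constraints on the contacts. It also shows that further perturbations produce no new balanced division of the other agents. This leads to the following numbers of contacts, for almost every initial state of $n\ge3$ agents.
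\begin{center}
\begin{tabular}{lccc}
\hline
Number of perturbations & one & two & three or more\\
\hline
Least $d$ guaranteeing all balanced states & $n-1$ & $\lfloor n/2\rfloor$ & $\lfloor (n-1)/2\rfloor$\\
Threshold for most balanced states, $n\to\infty$ & $\sim n/2$ & $\sim n/3$ & $\sim n/3$\\
\hline
\end{tabular}
\end{center}
The theorem of \cite{ss} is the sufficiency of the upper left entry. We also strengthen its conclusion: for almost every initial state, a single agent with $\lfloor n/2\rfloor$ contacts can use $O(n)$ perturbations to make any signed complete graph the final outcome. As in \cite{ss}, the agent knows the initial state, may change its self-confidence, and has no bound on the size of its perturbations.

Section 2 recalls the model. Section 3 states and proves the results, Section 4 works through an example, and Section 5 concludes.

\section{The Dynamical Model}

Let $n\ge3$. The state is a real symmetric matrix $X=(x_{jl})$, where $x_{jl}$ is the friendliness level of agents $j$ and $l$ and $x_{jj}$ is the self-confidence of $j$. It evolves by
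\begin{equation}\label{dyn}
\dot X=X^2 .
\end{equation}
We write $\lambda_1$ for the largest eigenvalue, $\succ$ and $\succeq$ for the definite and semidefinite orders, and $Y_{LS}$ for the submatrix of $Y$ with rows $L$ and columns $S$. ``Almost every'' refers to Lebesgue measure on symmetric matrices. Diagonalizing the initial state gives the following.

\begin{theorem}[\cite{marvel}]\label{free}
The solution of \eqref{dyn} starting at $Y$ exists as long as $I-tY\succ0$, and equals
\[
\Phi_t(Y)=Y(I-tY)^{-1}=t^{-1}\big((I-tY)^{-1}-I\big).
\]
It has a finite escape time $T$ if and only if $\lambda_1(Y)>0$. In that case $T=1/\lambda_1(Y)$ and $\Phi_t(Y)=\Pi/(T-t)+O(1)$ as $t\uparrow T$, where $\Pi$ is the orthogonal projector onto the eigenspace of $\lambda_1(Y)$.
\end{theorem}

A vector $s\in\{-1,1\}^n$ defines the balanced state with edge signs $s_js_l$. Since $s$ and $-s$ define the same state, there are $2^{n-1}$ balanced states. The state $s=(1,\dots,1)$ is called \emph{global harmony}.

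\section{Active Influence with Limited Contacts}

Label the influencing agent $1$, and let $R=\{2,\dots,n\}$. Fix any set $N\subseteq R$ of \emph{contacts}, and put
\[
d=|N|,\qquad K=\{1\}\cup N,\qquad U=R\setminus N,\qquad u=|U|=n-1-d .
\]
A \emph{perturbation} is a symmetric matrix that vanishes outside the positions $(1,j)$ and $(j,1)$ with $j\in K$. A \emph{strategy} adds $k$ perturbations to the state at times $0=t_1<\dots<t_k$. In between, the state follows \eqref{dyn} and must not escape. Zero perturbations are allowed. The initial state is $X^0$, and $B_0=X^0_{RR}$.

A strategy \emph{attains} a signed complete graph $\Sigma$ if the solution escapes at a finite time $T>t_k$ and $\sgn x_{jl}(t)=\Sigma_{jl}$ for all $j\ne l$ and all $t$ close to $T$.

For balanced states this agrees with the eigenvector criterion of \cite{ss}: $s$ is attained if and only if the state just after $t_k$ has a simple positive largest eigenvalue with an eigenvector of sign pattern $s$. Sufficiency follows from Theorem~\ref{free}. For necessity, apply the Perron--Frobenius theorem to $\mathrm{diag}(s)X(t)\mathrm{diag}(s)$, whose off-diagonal entries are positive, and note that the flow preserves eigenvectors and the order of eigenvalues.

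\subsection{Main Result: Influence with Two Perturbations}

Call $(\lambda,c)\in\RR\times\RR^n$ a \emph{partial eigenpair} if
\[
\lambda>\max\{0,\lambda_1(B_0)\}\quad\text{and}\quad (X^0c)_U=\lambda c_U .
\]
Since $\lambda I\succ X^0_{UU}$, the vector $c_K$ is arbitrary and
\begin{equation}\label{cU}
c_U=(\lambda I-X^0_{UU})^{-1}X^0_{UK}\,c_K .
\end{equation}
In particular, if $c_K$ is fixed and $X^0_{UK}c_K$ has no zero entry, then
\begin{equation}\label{large}
\sgn c_U=\sgn(X^0_{UK}c_K)\quad\text{for all large }\lambda .
\end{equation}

\begin{theorem}\label{main}
Let $X^0$ be any symmetric matrix, $N$ any set of contacts, and $s\in\{-1,1\}^n$.
\begin{enumerate}
\item[(i)] The state $s$ is attainable with one perturbation if and only if some partial eigenpair has $\sgn c=s$.
\item[(ii)] The state $s$ is attainable with two perturbations if some partial eigenpair has $\sgn c_U=s_U$ and $\sgn c_1=s_1$. The perturbations are explicit, and the second may be made at any prescribed time in $(0,1/\lambda)$.
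\item[(iii)] If $s$ is attainable with any number of perturbations, then some partial eigenpair has $\sgn c_U=s_U$. In that case two perturbations attain either $s$ or the state obtained from $s$ by reversing $s_1$.
\end{enumerate}
\end{theorem}

If $U$ is empty, then $(\lambda,s)$ is a partial eigenpair for large $\lambda$, and (i) gives the theorem of \cite{ss}. Parts (ii) and (iii) together characterize the balanced divisions of the other $n-1$ agents that can be produced by any strategy.

The proof uses three lemmas. The first is essentially the construction of \cite{ss}.

\begin{lemma}\label{assign}
Let $Y$ be symmetric and let $p\in\RR^n$ have $p_1\neq0$.
\begin{enumerate}
\item[(a)] If $r_U=0$, there is a perturbation $\Delta$, linear in $r$, with $\Delta p=r$.
\item[(b)] If $Yp=\mu p$, then $\mu$ is the largest eigenvalue of $Y$ and is simple if and only if $\mu>\lambda_1(Y_{RR})$.
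\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take $\Delta_{1j}=r_j/p_1$ for $j\in N$ and $\Delta_{11}=(r_1-\sum_{j\in N}\Delta_{1j}p_j)/p_1$. For (b), every vector is uniquely $\alpha p+z$ with $z_1=0$, and the quadratic form of $\mu I-Y$ at this vector is $z_R^\top(\mu I-Y_{RR})z_R$.
\end{proof}

\begin{lemma}\label{block}
Split the agents into two sets $S$ and $L$, and let $h>0$. Then $I-hY\succ0$ if and only if $I-hY_{SS}\succ0$ and $I-hC\succ0$, where
\[
C=Y_{LL}+hY_{LS}(I-hY_{SS})^{-1}Y_{SL}.
\]
In that case
\[
\Phi_h(Y)_{LL}=\Phi_h(C),\qquad \Phi_h(Y)_{LS}=(I-hC)^{-1}Y_{LS}(I-hY_{SS})^{-1}.
\]
\end{lemma}
\begin{proof}
The matrix $I-hC$ is the Schur complement of $I-hY_{SS}$ in $I-hY$. Apply the block inversion formula to $(I-hY)^{-1}=I+h\Phi_h(Y)$.
\end{proof}

\begin{lemma}\label{mono}
Along any strategy with $k$ perturbations, at every time $t$ before escape, we have $t\lambda_1(B_0)<1$, and $X(t)_{RR}-\Phi_t(B_0)$ is positive semidefinite of rank at most $k$. Moreover $\rank X(t)_{UK}$ is constant.
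\end{lemma}
\begin{proof}
Perturbations change neither $X_{RR}$ nor $X_{UK}$. Suppose the first claim holds at $t_j$ with rank at most $j-1$, as it does for $j=1$. By Lemma~\ref{block} with $S=\{1\}$, on the next interval $X(t_j+h)_{RR}=\Phi_h(C)$, where $C-\Phi_{t_j}(B_0)\succeq0$ has rank at most $j$. Hence
\[
I-h\Phi_{t_j}(B_0)\succeq I-hC\succ0,
\]
which gives $(t_j+h)\lambda_1(B_0)<1$. Inversion of positive definite matrices reverses their order and preserves the rank of their difference. So $\Phi_h(C)-\Phi_{t_j+h}(B_0)\succeq0$ has rank at most $j$, which completes the induction. The last claim follows from Lemma~\ref{block} with $S=K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) A perturbation changes neither $B_0$ nor the rows in $U$. Both directions therefore follow from Lemma~\ref{assign}, with $p=c$ and $r=\lambda c-X^0c$.

(ii) We may assume $s_1=c_1=1$. Fix $\tau\in(0,1/\lambda)$ and put $\mu=\lambda/(1-\tau\lambda)$. Define a vector $w$ of sign pattern $s$ as follows: $w_U=(1-\tau\lambda)c_U$, the part $w_N$ is any vector with signs $s_N$, and $w_1>0$ will be chosen below. On $U$ we have $(c-w)/\tau=\lambda c=X^0c$. So Lemma~\ref{assign}(a) gives a first perturbation, after which the state
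\[
Y=\begin{bmatrix}a&b^\top\\ b&B_0\end{bmatrix}\quad\text{satisfies}\quad (I-\tau Y)c=w .
\]
Written by blocks, this says
\[
b=(c_R-w_R)/\tau-B_0c_R,\qquad 1-\tau a=w_1+\tau b^\top c_R .
\]
The vector $b$ does not depend on $w_1$. We can thus choose $w_1$ so large that
\begin{equation}\label{w1}
1-\tau a>\tau\, b^\top(\lambda I-B_0)^{-1}b .
\end{equation}
Then $1-\tau a>0$ and $C=B_0+\tau bb^\top/(1-\tau a)\prec\lambda I\prec I/\tau$. By Lemma~\ref{block} the solution exists on $[0,\tau]$, and
\begin{equation}\label{gap}
\Phi_\tau(Y)_{RR}=\Phi_\tau(C)\prec\mu I .
\end{equation}
Furthermore $\Phi_\tau(Y)w=Yc$, and on $U$ this vector equals $\lambda c_U=\mu w_U$. By Lemma~\ref{assign}(a), a second perturbation at time $\tau$ makes $w$ an eigenvector with eigenvalue $\mu>0$. By \eqref{gap} and Lemma~\ref{assign}(b), this eigenvalue is the largest and is simple. Hence $s$ is attained.

(iii) We use the classical linearization of a Riccati equation \cite{reid}. Let $T$ be the escape time. Let $w$, of sign pattern $s$, be the dominant eigenvector just after $t_k$; its eigenvalue is $\mu=1/(T-t_k)$. On $[t_k,T)$ the function $p(t)=(T-t)w$ solves $\dot p=-X(t)p$. Extend it back to $t=0$ as a continuous solution of this equation.

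Between perturbations, $\frac{d}{dt}(Xp)=X^2p-X^2p=0$. At a perturbation, $(Xp)_U$ does not jump. Thus $(Xp)_U=w_U$ throughout, and $p(t)_U=(T-t)w_U$. With $c=p(0)$ and $\lambda=1/T$ we obtain
\[
c_U=Tw_U,\qquad (X^0c)_U=w_U=\lambda c_U .
\]
Lemmas \ref{assign}(b) and \ref{mono} give
\[
\frac1{T-t_k}>\lambda_1\big(X(t_k)_{RR}\big)\ge\frac{\lambda_1(B_0)}{1-t_k\lambda_1(B_0)},
\]
so $\lambda>\lambda_1(B_0)$. Hence $(\lambda,c)$ is a partial eigenpair with $\sgn c_U=s_U$. If $c_1=0$, change $c_1$ slightly and recompute $c_U$ from \eqref{cU}; its signs persist. The last assertion now follows from (ii).
\end{proof}

\subsection{Optimizing the Number of Contacts}

We next find how many contacts guarantee that every balanced state is attainable. The value $k=\infty$ stands for an arbitrary finite number of perturbations.

\begin{theorem}\label{contacts}
Let $d_1=n-1$, $d_2=\lfloor n/2\rfloor$, and $d_k=\lfloor (n-1)/2\rfloor$ for $3\le k\le\infty$. If $d\ge d_k$, then for almost every $X^0$ every balanced state is attainable with $k$ perturbations. If $d<d_k$, there is a nonempty open set of $X^0$ from which global harmony is not attainable with $k$ perturbations.
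\end{theorem}

\begin{proof}
The condition $d\ge d_k$ means $u=0$ for $k=1$, $u\le d$ for $k=2$, and $u\le d+1$ for $k\ge3$. Normalize $s_1=1$.

\emph{Sufficiency.} The case $k=1$ was noted above. If $u\le d$, then $X^0_{UN}$ has rank $u$ for almost every $X^0$. So some $z\in\RR^K$ has $z_1=1$ and $X^0_{UK}z=s_U$, and \eqref{large} and Theorem~\ref{main}(ii) apply with $c_K=z$.

If $u\le d+1$, then $d\ge1$, and $X^0_{UK}$ has rank $u$ for almost every $X^0$. Choose $z\in\RR^K$ with $\sgn(X^0_{UK}z)=s_U$ and $z_N\ne0$. The entry $z_1$ may fail to be positive, and we spend one perturbation to correct this. Let $v=\varepsilon z_N$, and let $P$ be block diagonal with
\[
P_{KK}=\begin{bmatrix}2\|v\|^2&v^\top\\ v&I\end{bmatrix}\succ0,\qquad P_{UU}=I .
\]
Then $z'=P_{KK}z$ has $z'_1=\varepsilon\|z_N\|^2(1+2\varepsilon z_1)$, which is positive for a fixed small $\varepsilon>0$. Apply the perturbation $(I-P)/h$ and wait for time $h$. For small $h$ we have $P-hX^0\succ0$, so the solution exists, and
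\[
X(h)=h^{-1}\big((P-hX^0)^{-1}-I\big)=h^{-1}(P^{-1}-I)+P^{-1}X^0P^{-1}+O(h).
\]
Hence $X(h)_{UK}z'=X^0_{UK}z+O(h)$ has signs $s_U$. By \eqref{large} and Theorem~\ref{main}(ii), two more perturbations attain $s$ from $X(h)$.

\emph{Necessity.} In each case, suppose that global harmony is attained, and let $(\lambda,c)$ be the partial eigenpair constructed in Theorem~\ref{main}.

Let $k=1$ and $u\ge1$. Take $X^0$ with all off-diagonal entries negative. By (i), $c$ is positive. For $j\in U$ the identity $(\lambda-x^0_{jj})c_j=\sum_{l\ne j}x^0_{jl}c_l$ then equates a positive number with a negative one.

Let $k$ be arbitrary and $u\ge d+2$. Take $X^0_{UU}$ with negative entries, and $X^0_{UK}$ of rank $d+1$ with a positive vector $y$ in its left kernel. These conditions define a nonempty open set, because the left kernel varies continuously at full rank. Since $c_U$ is positive, we get the contradiction
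\[
0<y^\top(\lambda I-X^0_{UU})c_U=y^\top X^0_{UK}c_K=0 .
\]

It remains to treat $k=2$ and $u=d+1$. Take $X^0$ such that $X^0_{UU}$ and $(X^0_{UK})^{-1}$ have negative entries. Since $c_U$ is positive, \eqref{cU} shows that $c_K$ is negative. Let $Y$ be the state after the first perturbation and let $\tau=t_2$. In the notation of the proof of (iii), $(I-\tau Y)c=p(\tau)$ is positive, and $X(\tau)_{UU}\prec\mu I$. Lemma~\ref{block} with $S=K$ gives $I-\tau Y_{KK}\succ0$ and $C\prec\lambda I$. Consequently
\[
M=\begin{bmatrix}I/\tau-Y_{KK}&-X^0_{KU}\\ -X^0_{UK}&\lambda I-X^0_{UU}\end{bmatrix}\succ0,
\]
since its Schur complement is $\lambda I-C$. But $(Mc)_K=p(\tau)_K/\tau$ and $(Mc)_U=0$, so $c^\top Mc<0$, a contradiction.
\end{proof}

\subsection{A Centrality Measure for Agents with Limited Contacts}

The influence index of \cite{ss} ranks agents by the size of the perturbation that they need. With limited contacts some targets cannot be attained at any cost, so it is natural to count those that can.

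\begin{definition}[Reach]
The reach $\varphi_k$ of an agent, given $X^0$ and $N$, is the fraction of the $2^{n-1}$ balanced states that it can attain with $k$ perturbations.
\end{definition}

For almost every initial state, the reach is determined up to a polynomial factor by the number of contacts. Let $F(m,d)=2^{-m}\sum_{j\le d}\binom mj$.

\begin{theorem}\label{reach}
For almost every $X^0$,
\begin{align*}
F(n-1,d)&\le\varphi_1\le5n^2F(n-1,d),\\
F(n-1-d,d)&\le\varphi_2\le\varphi_\infty\le5n^2F(n-1-d,d),
\end{align*}
and the upper bounds hold for every $X^0$. Hence, for such initial states and fixed $\varepsilon>0$, as $n\to\infty$:
\begin{itemize}
\item $\varphi_1\to0$ if $d\le(\frac12-\varepsilon)n$, and $\varphi_1\to1$ if $d\ge(\frac12+\varepsilon)n$;
\item $\varphi_\infty\to0$ if $d\le(\frac13-\varepsilon)n$, and $\varphi_2\to1$ if $d\ge(\frac13+\varepsilon)n$.
\end{itemize}
\end{theorem}

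We use two classical counts, which also underlie Cover's capacity threshold for linear classifiers \cite{buck,cover}. In general position, $m$ affine hyperplanes cut $\RR^d$ into $\sum_{j\le d}\binom mj$ regions, and $m$ hyperplanes through the origin cut $\RR^{d+1}$ into $2\sum_{j\le d}\binom{m-1}j$ regions. The next lemma bounds what is gained by also varying $\lambda$.

\begin{lemma}\label{count}
Let $m\le n$, and let $G(\lambda)$ be an $m\times(d+1)$ matrix of real polynomials of degree at most $n$. At most a fraction $5n^2F(m,d)$ of the vectors in $\{-1,1\}^m$ occur as $\sgn(G(\lambda)z)$ with $\lambda\in\RR$ and $z\in\RR^{d+1}$.
\end{lemma}
\begin{proof}
If $m\le d+1$ then $F(m,d)\ge\frac12$, so assume $m\ge d+2$. Adding a small constant matrix to $G$ preserves each of the finitely many sign vectors that occur. The matrices $M$ with two vanishing maximal minors form an algebraic set of codimension at least two, since distinct minors are nonproportional irreducible polynomials. The differences $M-G(\lambda)$, over all such $M$ and all $\lambda$, thus form a null set. We may therefore assume that at most one maximal minor of $G$ vanishes at each $\lambda$, and that none vanishes at $\lambda=0$.

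Call $\lambda$ critical if a maximal minor vanishes there. The number of critical values is at most $n(d+1)\binom m{d+1}\le n^2\binom md$.

Suppose that $\sigma$ occurs, but not at $\lambda=0$. The set of $\lambda$ at which it occurs is open, so it has a boundary point $\lambda_0$ at which $\sigma$ does not occur. By compactness there is a unit vector $z_0$ with $\sigma_j(G(\lambda_0)z_0)_j\ge0$ for all $j$. Let $J$ be the set of rows where equality holds, and $G_J$ the corresponding submatrix of $G(\lambda_0)$. No $z$ has $\sgn(G_Jz)=\sigma_J$, since otherwise $z_0+\varepsilon z$ would realize $\sigma$. In particular the rows of $G_J$ are dependent.

By our assumption, any $d$ rows of $G(\lambda_0)$ are independent and any $d+2$ rows have rank $d+1$. So $|J|=d+1$, the value $\lambda_0$ is critical, and $J$ indexes its unique vanishing minor. The kernel of $G_J$ is a line, which determines $\sigma$ outside $J$ up to a common sign. The range of $G_J$ is $y^\perp$ for a vector $y$ with no zero entry, and $y^\perp$ meets every open orthant except those of $\pm y$. Hence $\sigma_J=\pm\sgn y$.

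Each critical value thus accounts for at most four sign vectors. The total is at most
\[
2\sum_{j\le d}\binom{m-1}j+4n^2\binom md\le5n^2\sum_{j\le d}\binom mj. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{reach}]
Normalize $s_1=1$. For almost every $X^0$, all square minors of $X^0_{UK}$ are nonzero. Then the $n-1$ functions $z_j$ for $j\in N$ and $(X^0_{UK}z)_j$ for $j\in U$ define hyperplanes in general position in $\{z\in\RR^K:z_1=1\}\cong\RR^d$. By \eqref{large} and Theorem~\ref{main}(i), each region gives a distinct state attainable with one perturbation. By \eqref{large} and (ii), each region of the $u$ hyperplanes indexed by $U$ gives a pattern $s_U$ that is attainable with two perturbations together with every $s_N$. This proves the lower bounds.

For the upper bounds, use \eqref{cU} and multiply $c$ by $\det(\lambda I-X^0_{UU})>0$. The result is linear in $c_K$ and polynomial of degree at most $n$ in $\lambda$. Apply Lemma~\ref{count} to the rows in $R$ together with (i), and to the rows in $U$ together with (iii).

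Finally, Hoeffding's inequality bounds $F(m,d)$ for $d\le m/2$, and $1-F(m,d)$ for $d\ge m/2$, by $\exp(-(m-2d)^2/2n)$. Here $m-2d$ equals $n-1-2d$ or $n-1-3d$, which gives the limits.
\end{proof}

The same thresholds hold for a fixed target and a random initial state. Suppose the entries $x^0_{jl}$, $j\le l$, are independent and have even densities. Conjugation by $\mathrm{diag}(s)$ preserves their joint law, the dynamics, and the set of perturbations. Each given balanced state is therefore attainable with $k$ perturbations with the same probability $\mathbf E\varphi_k$, which obeys the bounds of Theorem~\ref{reach}.

\subsection{Beyond Balanced States}

By Theorem~\ref{main}(iii), additional perturbations are of little use for balanced targets. They do allow the agent to produce all the unbalanced ones.

\begin{theorem}\label{any}
Suppose that $\rank X^0_{UN}=u$. This holds for almost every $X^0$ if $d\ge\lfloor n/2\rfloor$, and for every $X^0$ if $d=n-1$. Then, with at most $8n$ perturbations, the agent can do each of the following.
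\begin{enumerate}
\item[(a)] Steer the network exactly to any symmetric $Y$ with $Y_{RR}\succ B_0$ and $\rank Y_{UN}=u$.
\item[(b)] Attain any signed complete graph.
\item[(c)] Attain any partition into $q$ internally friendly, mutually hostile factions with $2\le q\le d+2$, in such a way that all $x_{jl}$, $j\neq l$, diverge.
\end{enumerate}
Conversely, every reachable state has $Y_{RR}\succeq B_0$, some signed complete graph requires more than $(n-17)/15$ perturbations, and no strategy achieves the outcome in (c) with $q>d+2$.
\end{theorem}

The proof of (a) first reaches a dense set of states. It then intersects a forward and a backward reachable set, a standard device in geometric control \cite{jurdjevic}.

\begin{proof}
(a) A \emph{step} sets $x_{11}$ to a prescribed value $a$, adds a prescribed vector $v$ supported on $N$ to $b=X_{R1}$, and follows \eqref{dyn} for a prescribed time $h\ge0$. It uses one perturbation; perturbations made at the same instant are merged. For $h>0$, the number $\theta=1/(1-ha)$ can be given any positive value. By Lemma~\ref{block}, the step acts on $(B,b)=(X_{RR},X_{R1})$ by
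\[
(B,b)\mapsto\big(\Phi_h(C),\ \theta(I-hC)^{-1}(b+v)\big),\qquad C=B+h\theta(b+v)(b+v)^\top,
\]
provided $hC\prec I$.

Write $(B,b)\Rightarrow_k(B',b')$ if $(B',b')$ is a limit of pairs reached from $(B,b)$ in $k$ steps. A fixed step is continuous on an open domain, so these relations can be composed, and the indices add. We need three of them.
\begin{itemize}
\item[(A)] $(B,b)\Rightarrow_1(B,\theta(b+v))$ for all $\theta\ge0$ and all $v$ supported on $N$. For $\theta>0$ let $h\to0$. The case $\theta=0$ is a further limit.
\item[(B)] $(B,b)\Rightarrow_2(B+bb^\top,0)$. Take a step with $v=0$ and $\theta=1/h$, apply (A) with $\theta=0$, and let $h\to0$.
\item[(C)] If $\rank B_{UN}=u$, then $(B,0)\Rightarrow_2(B,y)$ for every $y\in\RR^R$. Indeed, $y=Bv+v'$ for some $v,v'$ supported on $N$. A step with this $v$ and $\theta=1$ gives $(B+O(h),\,v+hBv+O(h^2))$. Applying (A) with the vector $hv'-v$ and $\theta=1/h$ gives $(B+O(h),\,y+O(h))$. Let $h\to0$.
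\end{itemize}

Every matrix $B\succ B_0$ has the form $B_0+\sum_{j=1}^{n-1}y_jy_j^\top$. For a dense set of tuples $(y_j)$, all the partial sums have $UN$-block of rank $u$, because a suitable minor of each is a polynomial that is nonzero at $y_1=\dots=y_{n-1}=0$. For such a tuple, apply (A) with $\theta=0$, then (C) and (B) for each $y_j$, then (C) once more to set $b$, and finally set $x_{11}$. This takes $1+4(n-1)+2+1=4n$ steps. So the closure of the set $\mathcal A$ of states reached from $X^0$ in $4n$ steps contains $\{Z:Z_{RR}\succ B_0\}$.

If $X(t)$ is a perturbed trajectory, then so is $-X(-t)$, with the same perturbations in reverse order. Let $\mathcal A'$ be the set of $Z$ such that $-Z$ is reached from $-Y$ in $4n$ steps. Each $Z\in\mathcal A'$ can be steered to $Y$ with $4n$ perturbations. By the previous paragraph applied to $-Y$, the closure of $\mathcal A'$ contains $\{Z:Z_{RR}\prec Y_{RR}\}$.

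Both $\mathcal A$ and $\mathcal A'$ are thus dense in the nonempty open set $\mathcal O=\{Z:B_0\prec Z_{RR}\prec Y_{RR}\}$. Both are semialgebraic, by the Tarski--Seidenberg theorem. A semialgebraic set with empty interior is nowhere dense \cite{bcr}, so $\mathcal O\setminus\mathcal A$ and $\mathcal O\setminus\mathcal A'$ cannot cover $\mathcal O$. Hence $\mathcal A\cap\mathcal A'\ne\emptyset$, which proves (a).

(b) Given $\Sigma$, let $W\ni1$ be a maximal set of agents on which $\Sigma$ is balanced. Choose $w$ with entries $\pm1$ on $W$ and $0$ elsewhere, such that $\Sigma_{jl}=w_jw_l$ for distinct $j,l\in W$. For each $j\notin W$, maximality implies that $\Sigma_{jl}w_l$ takes both signs as $l$ ranges over $W$. So there is a symmetric $E$ with $E_{WW}=0$ and $Ew=0$ whose off-diagonal entries outside $W\times W$ have the signs $\Sigma_{jl}$.

Since $w_1\ne0$, any small change of $E_{RR}$ can be compensated by a small change of the first row and column that restores $Ew=0$ (Lemma~\ref{assign}(a) with all agents as contacts). Giving up $E_{WW}=0$, we may therefore also assume $\rank E_{UN}=u$.

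Put $\Pi=ww^\top/|W|$ and $Y=\kappa(I+\Pi+\varepsilon E)$ with $\kappa,\varepsilon>0$. For small $\varepsilon$ the largest eigenvalue of $Y$ is $2\kappa$. Treating $w$ and $w^\perp$ separately gives, uniformly for $0\le\kappa t<\frac12$,
\[
\frac{\Phi_t(Y)}{\kappa}=\frac{I}{1-\kappa t}+\frac{\Pi}{(1-\kappa t)(1-2\kappa t)}+\frac{\varepsilon E}{(1-\kappa t)^2}+O(\varepsilon^2).
\]
The $\Pi$ term determines the off-diagonal signs in $W\times W$, and the $E$ term determines the others. So the solution has sign pattern $\Sigma$ until it escapes. The block $Y_{UN}=\kappa(\Pi_{UN}+\varepsilon E_{UN})$ has rank $u$ for all but finitely many $\varepsilon$. Fix such a small $\varepsilon$, take $\kappa$ so large that $Y_{RR}\succ B_0$, and apply (a).

(c) Let $V$ be the $(q-1)$-dimensional space of vectors that are constant on each faction and have zero sum. Its projector has entries $1/m-1/n>0$ inside a faction of size $m$, and $-1/n$ between factions. Let the columns of the $n\times(n-q+1)$ matrix $Q$ span $V^\perp$. Since $u\le\min\{d,n-q+1\}$, the condition $\rank(QQ^\top)_{UN}=u$ holds for a dense set of matrices of this size. Perturb $Q$ to satisfy it, so slightly that the projector onto $\ker Q^\top$ keeps the same strict signs. For small $\varepsilon>0$ and large $\kappa$, the matrix $Y=\kappa(I-\varepsilon QQ^\top)$ satisfies the hypotheses of (a) and has dominant eigenspace $\ker Q^\top$. Theorem~\ref{free} gives (c).

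\emph{The converse statements.} Lemma~\ref{mono} gives $X(t)_{RR}\succeq\Phi_t(B_0)\succeq B_0$.

The same lemma shows that after $k$ perturbations
\[
X(t)_{RR}=\sum_{i=1}^{n-1}\beta_if_if_i^\top+\sum_{j=1}^ky_jy_j^\top,
\]
where $(f_i)$ is a fixed orthonormal eigenbasis of $B_0$. Its $m=\binom{n-1}2$ off-diagonal entries are polynomials of degree at most two in the $\ell=(k+1)(n-1)$ real variables $\beta_i$ and $y_j$. By Warren's theorem \cite{warren}, $m\ge\ell$ such polynomials have at most $(8em/\ell)^\ell$ strict sign patterns. If $k\le(n-17)/15$, then $\xi=2m/\ell\ge15$, and $(4e\xi)^\ell<2^{\xi\ell/2}=2^m$. So some signed graph is not attained.

Finally, suppose that the outcome in (c) is achieved. Let $Y$ be the state just after $t_k$, and $\Pi$ its dominant projector. By Theorem~\ref{free}, $\Pi$ has a $q\times q$ principal submatrix with negative off-diagonal entries. This submatrix is positive semidefinite, and its smallest eigenvalue is simple by Perron--Frobenius. So $\rank\Pi\ge q-1$. By Lemma~\ref{mono},
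\[
u=\rank Y_{UK}\le\rank(\lambda_1(Y)I-Y)\le n-q+1,
\]
which is $q\le d+2$.
\end{proof}

An attained balanced state persists under small errors in the strategy, because it corresponds to a simple eigenvalue and an eigenvector without zero entries. An unbalanced outcome requires the last state to have a multiple largest eigenvalue or a zero in its dominant eigenvector, so it relies on exact perturbations. In (b), the friendliness levels outside $W\times W$ have the prescribed signs but remain bounded.

\section{Illustrative Example}

Consider three mutual enemies, with $x^0_{jl}=-1$ for $j\ne l$ and $x^0_{jj}=0$. Agent 1 wants global harmony, and its only contact is agent 2. Here $\lambda_1(B_0)=1$, and partial eigenpairs are defined by $\lambda>1$ and $-c_1-c_2=\lambda c_3$. No such $c$ is positive, so one perturbation cannot succeed.

The pair $\lambda=2$, $c=(1,-3,1)^\top$ satisfies Theorem~\ref{main}(ii). Take $\tau=\frac14$ and $w=\frac14(65,1,2)^\top$. The first perturbation sets $x_{11}=-96$ and $x_{12}=-12$, and condition \eqref{w1} reads $25>133/6$. Just before time $\frac14$ the state is
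\[
\frac1{59}\begin{bmatrix}-221&-47&8\\-47&163&-88\\8&-88&20\end{bmatrix}.
\]
The second perturbation sets $x_{12}=249/3835$ and $x_{11}=4-1289/249275$. Now $w$ is an eigenvector with eigenvalue $4$, while the lower $2\times2$ block has largest eigenvalue about $3.47$. The network therefore escapes at $T=\frac12$ in global harmony.

The mechanism is visible in the matrix. Agent 1 first deepens its hostility toward agent 2. Agent 3, whom it cannot approach directly, is an enemy of its enemy and so becomes its friend: $x_{13}$ rises from $-1$ to $8/59$. Agent 1 then reconciles with agent 2, and their common friend brings agents 2 and 3 together.

\section{Conclusions}

We have determined how many contacts a single agent needs in order to control the symmetric structural balance model from almost every initial state. A second perturbation halves the number that guarantees every balanced state, and lowers the threshold for most balanced states from $n/2$ to $n/3$. Further perturbations save at most one more contact for the first task and do not move the threshold for the second. A linear number of them lets an agent with $\lfloor n/2\rfloor$ contacts produce an arbitrary signed complete graph.

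Several questions remain open. Our perturbations can be large, and the trade-off between their size and the number of contacts is unknown. The contacts here are fixed in advance, and the thresholds may be lower for an agent that chooses them after seeing the initial state and the target. It would also be interesting to find the corresponding thresholds for bounded friendliness levels \cite{kgg,wckb} and for directed networks \cite{traag}.

\end{document}
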